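# Differentiating Forward–Backward Iterates beyond Strong Monotonicity: A Sharp Step Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolte, Pauwels and Silveti-Falls justified automatic differentiation of the forward–backward algorithm for strongly monotone inclusions, and showed that their argument breaks down under quadratic growth. We show that the conclusion itself can then fail, depending on the step sizes $\gamma_k$. We construct one semialgebraic maximal monotone operator on $\mathbb R^6$, with quadratic growth, whose proximal point iterates converge like $\exp(-c\sum\gamma_k)$ while the error in their derivatives is at least $c\exp(-C\sum\gamma_k^2)$, on a whole interval of parameters. With Robbins–Monro steps, the derivatives converge nowhere on this interval. The example is extremal: for nonincreasing steps with $k\gamma_k\to\infty$, derivatives converge almost everywhere on all semialgebraic problems with quadratic growth if and only if $\sum\gamma_k^2=\infty$. We also determine which summable rates of convergence of the iterates force convergence of the derivatives.

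**Keywords.** Maximal monotone operator, proximal point algorithm, automatic differentiation, quadratic growth, lower bound, Lipschitz stratification.

**AMS subject classifications.** 47H05, 49J52, 49K40, 65K15, 14P10.

## 1 Introduction

Let $x^\star(\theta)$ be the solution of a parametric inclusion
$$0\in\mathcal A_\theta(x)+\mathcal B_\theta(x),\tag{1.1}$$
where $\mathcal A_\theta$ is maximal monotone and $\mathcal B_\theta$ is cocoercive. Starting from a point $x_0$ independent of $\theta$, the forward–backward algorithm computes
$$x_{k+1}(\theta)=\mathcal R_{\gamma_k\mathcal A_\theta}\big(x_k(\theta)-\gamma_k\mathcal B_\theta(x_k(\theta))\big),\tag{1.2}$$
where $\mathcal R$ denotes the resolvent. For $\mathcal B=0$, this is the proximal point algorithm. Automatic differentiation, or unrolling, uses $\operatorname{Jac}x_k$ as an estimate of $\operatorname{Jac}x^\star$. We ask whether this estimate is consistent when strong monotonicity is weakened to *quadratic growth*: for some $\alpha>0$,
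$$\langle a+\mathcal B_\theta(x),\,x-x^\star(\theta)\rangle\ge\alpha|x-x^\star(\theta)|^2\qquad\text{for all }\theta,\ x,\ a\in\mathcal A_\theta(x).\tag{QG}$$

**Contractivity.** Convergence of derivatives for smooth contractive iterations goes back to Gilbert [13] and Beck [3]. The nonsmooth case is due to Bolte, Pauwels and Vaiter [7], with sharper rates in [14]. Bolte, Pauwels and Silveti-Falls [6, §3.3, §5.4] derived contractivity from strong monotonicity, and thereby justified unrolling (1.2). They also showed [6, §4.2] that quadratic growth does not imply contractivity, even for semialgebraic data. Their examples defeat the hypothesis of the convergence theorem, but do not settle its conclusion. The divergence example of [7] concerns an inertial method at one parameter value. Positive results without global contractivity use additional structure, such as nondegenerate partial smoothness [18] or the form of the Sinkhorn iteration [24].

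**Varying step sizes.** Mehmood and Ochs [19] treat time-varying smooth iterations that are eventually uniformly contractive. Iutzeler, Pauwels and Vaiter [15] treat stochastic gradient descent on smooth strongly convex problems, including vanishing nonsummable steps. In both settings, the derivatives behave essentially like the iterates.

**The Brézis–Lions condition.** If $\sum\gamma_k^2=\infty$, the proximal point algorithm converges for every maximal monotone operator having a zero [8]. A planar rotation shows that $\sum\gamma_k=\infty$ is not enough. Under (QG), this obstruction disappears for the iterates. We show that it persists for their derivatives.

**Our approach.** Consider the curve $\theta\mapsto x_k(\theta)-x^\star(\theta)$. Convergence of the iterates makes its diameter small, whereas convergence of the derivatives concerns its length. Our operator repeatedly coils the curve onto a circle of half the radius, and a proximal step loses only a fraction $O(\gamma_k^2)$ of the length. The coiling adapts the classical homotopy realizing a contraction in twice the dimension [1, 4]. Its triangular generator is modelled on lossless state transfer in cascaded systems [9].

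Conversely, we show that no semialgebraic monotone operator can coil curves at a substantially smaller cost. The proof controls a logarithmic Sobolev seminorm, an idea taken from the theory of mixing [11, 17]. The new ingredient is a multiscale covariance inequality for semialgebraic monotone graphs.

**Main results.** Theorem 3.1 gives a single problem satisfying (QG) for which
$$|x_k'(\theta)-(x^\star)'(\theta)|\ge c\exp\Big(-C\sum_{j<k}\gamma_j^2\Big)$$
for all steps in $(0,1]$ and all $\theta\in(-1,1)$. Its solution is linear in $\theta$ and its iterates are analytic in $\theta$, so the failure does not come from a choice of generalized derivatives. Theorem 4.3 is a converse. Together, they give two exact thresholds.

- For nonincreasing steps with $k\gamma_k\to\infty$, unrolling is consistent almost everywhere on all semialgebraic problems with (QG) if and only if $\sum\gamma_k^2=\infty$ (Corollary 5.1). For $\gamma_k=(k+1)^{-s}$ with $0\le s<1$, this means $s\le1/2$.
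- A nonincreasing summable error bound $\delta_k$ on the iterates forces almost everywhere convergence of the derivatives if and only if $\sum(k^{-1}\log\delta_k)^2=\infty$ (Corollary 5.3). Thus the rate $e^{-\sqrt k}$ suffices, while $e^{-\sqrt k/\log k}$ does not.

The lower bound also holds for convex–concave min-max problems (Corollary 5.4).

### 1.1 Organization of the paper

Section 2 fixes the assumptions and states the semialgebraic tools. Section 3 constructs the example, and Section 4 proves the convergence theorem. Section 5 derives the thresholds and the min-max version. Section 6 discusses what remains open. One geometric lemma is proved in the appendix.

## 2 Background

**Notation.** The Euclidean norm is $|\cdot|$, and $t_\pm=\max(\pm t,0)$. We identify $\mathbb C$ with $\mathbb R^2$. Positive constants $c,C$ may change from line to line, and never depend on the iteration index.

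### 2.1 Monotone operators

The resolvent $\mathcal R_A=(\mathrm{Id}+A)^{-1}$ of a monotone operator is nonexpansive. A map $B$ is $\beta$-*cocoercive* if $\langle Bx-B\tilde x,x-\tilde x\rangle\ge\beta|Bx-B\tilde x|^2$ for all $x,\tilde x$. Equivalently, the set of pairs $(x-\beta Bx,Bx)$ is monotone.

**Lemma 2.1.** *Every semialgebraic monotone operator on $\mathbb R^n$ has a semialgebraic maximal monotone extension.*

*Proof.* Minty's correspondence $x+a\mapsto x-a$, for $a\in A(x)$, identifies monotone operators with nonexpansive maps, and maximal ones with maps defined everywhere. By [2, Theorem A], a semialgebraic nonexpansive map has a semialgebraic nonexpansive extension to $\mathbb R^n$. ∎

**Assumption 2.2.** The set $\Theta\subset\mathbb R^p$ is open and semialgebraic, and the following hold.

1. For each $\theta\in\Theta$, the operator $\mathcal A_\theta$ is maximal monotone on $\mathbb R^n$, the map $\mathcal B_\theta$ is $\beta$-cocoercive, and (1.1) has a unique solution.
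2. The maps $\mathcal B_\theta(x)$ and $\mathcal R_{\gamma\mathcal A_\theta}(x)$, for each $\gamma>0$, are semialgebraic and locally Lipschitz in $(\theta,x)$.
3. The steps are positive and $\sup_k\gamma_k<2\beta$.

When $\mathcal B=0$, any $\beta$ is allowed. Each $x_k$ is semialgebraic and locally Lipschitz. Conservative Jacobians agree almost everywhere with classical ones [5], so our statements also describe the output of automatic differentiation for almost every $\theta$.

### 2.2 Lipschitz stratifications

We use the standard properties of semialgebraic sets freely, including semialgebraic choice, Sard's theorem and uniform finiteness in families [10]. We also need the stratifications introduced by Mostowski [20].

**Theorem 2.3** ([22, Proposition 1.5], [23], [21]). *Let $X\subset\mathbb R^d$ be compact and semialgebraic, with finitely many given semialgebraic subsets. There are closed semialgebraic sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^d=X$ and a constant $C$ with the following properties.*

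1. *Each $X^i\setminus X^{i-1}$ is empty or a $C^2$ submanifold of dimension $i$. Its connected components are called strata, and each given subset is a union of strata.*
2. *If $X^{i-1}\subset W\subset X^i$, every vector field on $W$ that is tangent to the strata, $L$-Lipschitz and bounded by $K$ extends to a $C(K+L)$-Lipschitz field on $X$ tangent to the strata.*

The extension is usually stated from $W$ to $X^i$, and iterating gives the form above.

Write $T_m$ for the tangent space at $m$ to its stratum. Set $d_i(x)=\min(1,\operatorname{dist}(x,X^i))$, with $d_i=1$ if $X^i$ is empty. Let $m\in X^i\setminus X^{i-1}$ and $v\in T_m$. Extending the field equal to $v$ at $m$ and to $0$ on $X^{i-1}$ shows that $v$ is the value of a Lipschitz tangent field, and that
$$\operatorname{dist}(v,T_z)\le C\,\frac{|v|\,|z-m|}{d_{i-1}(m)}\qquad\text{for all }z\in X.\tag{2.1}$$

## 3 A lower bound under quadratic growth

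**Theorem 3.1 (Lower bound).** *There are a semialgebraic maximal monotone operator $\mathcal A$ on $\mathbb R^6$, a unit vector $\mathbf e$, a point $x_0$ and constants $c,C>0$ such that the following holds. The problem*
$$\mathcal A_\theta=\mathcal A(\cdot-\theta\mathbf e),\qquad\mathcal B_\theta=0,\qquad\Theta=(-1,1)$$
*satisfies (QG), with $x^\star(\theta)=\theta\mathbf e$. For every sequence of steps in $(0,1]$, Assumption 2.2 holds, the iterates are real analytic in $\theta$, and for all $k$ and $\theta$,*
$$|x_k(\theta)-\theta\mathbf e|\le C\exp\Big(-c\sum_{j<k}\gamma_j\Big),\qquad|x_k'(\theta)-\mathbf e|\ge c\exp\Big(-C\sum_{j<k}\gamma_j^2\Big).\tag{3.1}$$
*If $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, there is no $\theta\in\Theta$ at which $x_k'(\theta)$ converges.*

For comparison, if $\mathcal A$ were $\alpha$-strongly monotone, both errors would be $O\big(\prod_{j<k}(1+\alpha\gamma_j)^{-1}\big)$. The gap also affects constant steps $\gamma$. As $\varepsilon\to0$, the iterates reach accuracy $\varepsilon$ in $O(\gamma^{-1}\log(1/\varepsilon))$ steps, while their derivatives need $\Omega(\gamma^{-2}\log(1/\varepsilon))$.

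### 3.1 The operator

Write points of $\mathbb C^3$ as $x=(y,z)$, with $z=(u,v)$. The variable $y=Re^{it}$ will serve as a clock. Define
$$S(u)=\frac{u^2}{2|u|},\qquad S(0)=0.$$
This map is positively homogeneous. Away from $0$, its derivative has singular values $1/2$ and $1$, so it is nonexpansive. For $y\ne0$, set
$$f=1-\cos t,\qquad g=1+\cos t,\qquad\kappa_\pm=\frac{(\sin t)_\pm}{(\sin^2t+R^2)(1+\cos^2t)},\qquad\kappa=\kappa_++\kappa_-,$$
$$M_y(u,v)=\big(\kappa f^2u-2\kappa_-fg\,S(v),\ \ \kappa g^2v-2\kappa_+fg\,S(u)\big).$$
The map $M_y$ is monotone, since nonexpansiveness of $S$ gives
$$\langle M_y(z)-M_y(\tilde z),z-\tilde z\rangle\ge\kappa\big(f|u-\tilde u|-g|v-\tilde v|\big)^2.$$
Fix $\sigma=1/100$. For $R_0\in(0,1)$, consider the semialgebraic map
$$F(y,z)=\big((\sigma-i)y,\ M_y(z)+|y|z\big)\qquad\text{on }D=\{0<|y|\le R_0,\ |z|\le|y|^4\}.$$

**Lemma 3.2.** *For small $R_0$, the map $F$ extends to a semialgebraic maximal monotone operator $A$ such that $0\in A(0)$ and $\langle a,x\rangle\ge\frac\sigma4|x|^2$ whenever $a\in A(x)$.*

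*Proof.* We first show that $F_0(y,z)=F(y,z)-\frac\sigma2(y,0)$ is monotone. Take $x,\tilde x\in D$ with $\tilde R\le R$. As functions of angle and radius, the coefficients of $M$ are $C\tilde R^{-2}$-Lipschitz on $\mathbb R\times[\tilde R,1]$. The angles can be chosen with $|t-\tilde t|\le\pi|y-\tilde y|/(2\tilde R)$. Hence
$$|M_y(\tilde z)-M_{\tilde y}(\tilde z)+(R-\tilde R)\tilde z|\le C\tilde R^{-3}|y-\tilde y||\tilde z|\le CR|y-\tilde y|.$$
It follows that
$$\langle F_0(x)-F_0(\tilde x),x-\tilde x\rangle\ge\tfrac\sigma2|y-\tilde y|^2+R|z-\tilde z|^2-CR|y-\tilde y||z-\tilde z|,$$
which is nonnegative when $C^2R_0\le2\sigma$.

Let $A_0$ extend $F_0$ as in Lemma 2.1. Since $\kappa\le1/(2R)$, we have $|F_0(x)|\le C|y|$ on $D$. The graph of $A_0$ is closed, so $0\in A_0(0)$.

As in [6, §4.2], we obtain quadratic growth from a squared gauge. Put
$$G(y,z)=\tfrac12\max(|y|,|z|)^2,\qquad A=A_0+\tfrac\sigma2\partial G.$$
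The operator $A$ is maximal monotone because $G$ is finite and convex. It extends $F$ because $\nabla G=(y,0)$ on $D$. Finally, every $\xi\in\partial G(x)$ satisfies $\langle\xi,x\rangle=2G(x)\ge|x|^2/2$. ∎

### 3.2 Half a turn of the clock doubles the angle

Take steps $\gamma_k\le\gamma_*$ with $\sum\gamma_k=\infty$, where $\gamma_*$ is small. Starting from $y_0=R_0$, define
$$y_{k+1}=\frac{y_k}{1+\gamma_k(\sigma-i)},\qquad z_{k+1}=\big(\mathrm{Id}+\gamma_k(M_{y_{k+1}}+|y_{k+1}|\,\mathrm{Id})\big)^{-1}z_k.\tag{3.2}$$
Each map $z_k\mapsto z_{k+1}$ is nonexpansive and fixes $0$. As long as $(y_k,z_k)$ remains in $D$, this is the proximal point algorithm for $A$.

Write $y_k=R_ke^{it_k}$, with $t_0=0$. Then $t_{k+1}-t_k=\gamma_k+O(\gamma_k^2)$ and $\log(R_k/R_{k+1})=\sigma\gamma_k+O(\gamma_k^2)$. For small $\gamma_*$, this gives
$$R_0e^{-2\sigma t_k}\le R_k\le R_0e^{-\sigma t_k/2}.\tag{3.3}$$
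Let $k_j=\max\{k:t_k\le j\pi\}$. *Block $j$* consists of the steps $k\to k+1$ with $k_j\le k<k_{j+1}$. On this block, $t_{k+1}\in(j\pi,(j+1)\pi]$. The sum $\sum_{k=k_j}^{k_{j+1}}\gamma_k$ is bounded by an absolute constant.

**Lemma 3.3.** *There is an absolute constant $C_0$ such that, with*
$$\varepsilon_j=C_0\Big(R_{k_j}+\sum_{k=k_j}^{k_{j+1}}\gamma_k^2\Big),$$
*each even block $j$ acts by*
$$(u,v)\mapsto(a_ju,\ b_jS(u)+c_jv),\qquad1-\varepsilon_j\le b_j\le1,\quad0\le a_j,c_j\le\sqrt{2\varepsilon_j}.\tag{3.4}$$
*The coefficients do not depend on $(u,v)$. Odd blocks act in the same way, with $u$ and $v$ exchanged.*

*Proof.* Replacing $t$ by $t+\pi$ exchanges $f$ with $g$, and $\kappa_+$ with $\kappa_-$. We may therefore assume that $j$ is even, so that $\kappa_-=0$. A step then reads
$$u^+=\frac{u}{1+\gamma(R+\kappa f^2)},\qquad v^+=\frac{v+2\gamma\kappa fg\,S(u^+)}{1+\gamma(R+\kappa g^2)}.$$
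By homogeneity of $S$, any composition of such steps has the form (3.4), with nonnegative coefficients.

Differentiate the block map at $u=1$ in purely imaginary directions. Nonexpansiveness shows that $\left(\begin{smallmatrix}a_j&0\\b_j&c_j\end{smallmatrix}\right)$ has norm at most $1$. Thus $a_j^2,c_j^2\le1-b_j^2$, and it remains to prove $1-b_j\le\varepsilon_j$.

Fix $|u|=1$ and consider the smooth comparison curve
$$\zeta(t)=\big(\cos\tau(t)\,u,\ \sin\tau(t)\,S(u)\big),\qquad\tau(t)=\tfrac\pi4-\arctan(\cos t).$$
We have
$$(\cos\tau,\sin\tau)=\frac{(g,f)}{\sqrt{f^2+g^2}},\qquad\dot\tau=\frac{\sin t}{1+\cos^2t},\qquad fg=\sin^2t.$$
For $\sin t\ge0$, substitution gives
$$M_y(\zeta(t))=\kappa fg\,\big(\sin\tau\,u,\,-\cos\tau\,S(u)\big)=-\frac{\sin^2t}{\sin^2t+R^2}\,\dot\zeta(t).$$
Since $|\dot\zeta|\le|\sin t|$, we obtain $|M_y(\zeta(t))+\dot\zeta(t)|\le R/2$. By Taylor's formula, on block $j$,
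$$\big(\mathrm{Id}+\gamma_k(M_{y_{k+1}}+R_{k+1}\mathrm{Id})\big)\zeta(t_{k+1})=\zeta(t_k)+O(\gamma_k^2+\gamma_kR_{k_j}).$$
The steps are nonexpansive, so these errors accumulate at most additively.

Moreover, $\dot\zeta$ vanishes at multiples of $\pi$. Hence
$$\zeta(t_{k_j})=(u,0)+O(\gamma_{k_j}^2),\qquad\zeta(t_{k_{j+1}})=(0,S(u))+O(\gamma_{k_{j+1}}^2).$$
For a suitable $C_0$, the block therefore sends $(u,0)$ to within $\varepsilon_j/2$ of $(0,S(u))$. As $|S(u)|=1/2$, the claim follows. ∎

We have $\varepsilon_j\le C(R_0+\gamma_*)$ with $C$ absolute. Fix $R_0$ and $\gamma_*$ once and for all, small enough that $\varepsilon_j\le1/200$ for every admissible sequence of steps.

### 3.3 Proof of Theorem 3.1

Let $r=R_0^4/12$, and start (3.2) from $z_0=(r(1+i\theta),0)$, with $|\theta|<1$. Let $U_j$ be $u_{k_j}$ for even $j$, and $v_{k_j}$ for odd $j$. For $j\ge1$, the other component of $z_{k_j}$ is $a_{j-1}U_{j-1}$.

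Set $U_{-1}=0$, $\varepsilon_{-1}=0$ and $\eta_j=\varepsilon_j+\varepsilon_{j-1}\le1/100$. Lemma 3.3 gives
$$U_{j+1}=b_jS(U_j)+d_jU_{j-1},\qquad0\le1-b_j\le\eta_j,\quad0\le d_j\le\eta_j,\tag{3.5}$$
where $d_0=0$ and $d_j=c_ja_{j-1}$ for $j\ge1$. The two square roots in (3.4) enter only through this product.

*The trajectory stays in $D$.* If $U_j\neq0$ and $|U_{j-1}|\le3|U_j|$, then (3.5) gives $|U_{j+1}/S(U_j)-1|\le7\eta_j$. By induction,
$$\tfrac13\le\tfrac12(1-7\eta_j)\le\frac{|U_{j+1}|}{|U_j|}\le\tfrac23\qquad(j\ge0).\tag{3.6}$$
For $k_j\le k\le k_{j+1}$, we use (3.3) and $e^{-8\sigma\pi}>2/3$ to get
$$|z_k|\le|z_{k_j}|\le4|U_j|\le8r(2/3)^j=R_0^4(2/3)^{j+1}\le R_k^4.$$
Thus (3.2) is a proximal point sequence for $A$. Each $z_k$ is analytic in $\theta$, because $S$ is only evaluated at positive multiples of the nonzero numbers $U_j$.

*The derivative decays slowly.* Put $\omega_j=U_j'/U_j$, $\omega_{-1}=0$ and $m_j=\operatorname{Im}\omega_j$. The logarithmic derivative of $S(U_j)$ is $\operatorname{Re}\omega_j+2im_j$. Differentiating (3.5) gives
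$$\omega_{j+1}=(1-\rho_j)(\operatorname{Re}\omega_j+2im_j)+\rho_j\omega_{j-1},\qquad\rho_j=\frac{d_jU_{j-1}}{U_{j+1}},$$
and $|\rho_j|\le9\eta_j$ by (3.6).

We claim that $|\operatorname{Re}\omega_j|\le m_j$ and $|\omega_{j-1}|\le2m_j$. This holds for $j=0$, since $\omega_0=(\theta+i)/(1+\theta^2)$. If it holds for $j$, then
$$|\omega_{j+1}-(\operatorname{Re}\omega_j+2im_j)|\le45\eta_jm_j\le m_j/2.$$
Consequently
$$m_{j+1}\ge(2-45\eta_j)m_j\ge\tfrac32m_j\ge|\operatorname{Re}\omega_{j+1}|,$$
and also $|\omega_j|\le2m_{j+1}$. This proves the claim.

Together with (3.6), this yields $|U_{j+1}|m_{j+1}\ge(1-30\eta_j)|U_j|m_j$. Since $|U_0|m_0\ge r/2$,
$$|U_{j+1}'|\ge\frac r2\exp\Big(-60\sum_{l\le j}\eta_l\Big).$$
Let $k_j\le k\le k_{j+1}$. By (3.3), the radii $R_{k_l}$ decay geometrically in $l$, so $\sum_{l\le j}\eta_l\le C+C\sum_{l<k}\gamma_l^2$. Nonexpansiveness makes $|z_k'|$ nonincreasing in $k$. Therefore
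$$|z_k'|\ge|U_{j+1}'|\ge c\exp\Big(-C\sum_{l<k}\gamma_l^2\Big).\tag{3.7}$$
As $z_k$ depends only on the first $k$ steps, this also holds when $\sum\gamma_k<\infty$.

*There is no limit.* Suppose that $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Then $|a_{j-1}U_{j-1}'|\le r\sqrt{2\varepsilon_{j-1}}\to0$. So $v_{k_j}'\to0$ along even $j$, and $u_{k_j}'\to0$ along odd $j$. A limit of $z_k'$ would have to be $0$, which (3.7) excludes.

*Rescaling.* Set
$$\mathcal A(x)=\frac{\gamma_*}rA(rx),\qquad\mathbf e=(0,-i,0),\qquad x_0=(R_0/r,1,0).$$
For steps $\gamma_k\le1$, the sequence $r(x_k(\theta)-\theta\mathbf e)$ is the trajectory above, with steps $\gamma_*\gamma_k$. Lemma 3.2 gives (QG) with $\alpha=\sigma\gamma_*/4$. Each step therefore divides the distance to $\theta\mathbf e$ by at least $1+\alpha\gamma_k$, which proves the first bound in (3.1). The second is (3.7). ∎

## 4 A matching convergence theorem

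### 4.1 A covariance inequality for monotone graphs

Let $I$ be a compact interval. For $f,g\in L^2(I;\mathbb R^n)$ and $J=[s,t]\subset I$, let $f_J$ be the mean of $f$ on $J$, and put
$$\operatorname{Cov}_J(f,g)=\frac1{t-s}\int_J\langle f-f_J,g-g_J\rangle,\qquad\mathcal N(f)=\iint_{s<t}\operatorname{Cov}_{[s,t]}(f,f)\,\frac{ds\,dt}{t-s}.$$
Roughly, $\mathcal N$ weights energy at frequency $\xi$ by $\log\xi$. For a Lipschitz curve $y$, write $\|y\|=\|y\|_\infty+\|y'\|_2$.

Along a curve $(y,a)$ in the graph of a *linear* monotone operator, every covariance of $y'$ and $a'$ is nonnegative. For semialgebraic operators, we show that the total defect over all scales is bounded. This rests on the fact that chords of a semialgebraic set are almost tangent at all but boundedly many scales, expressed by the next lemma.

**Lemma 4.1.** *Let $X$ be stratified as in Theorem 2.3. There is $C$ such that every Lipschitz semialgebraic curve $z\colon I\to X$ satisfies*
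$$\iint_{s<t}\frac{L(s,t)\,\Delta(s,t)}{(t-s)^3}\,ds\,dt\le C\|z'\|_2^2,$$
*where $L(s,t)=\int_s^t|z'|$ and $\Delta(s,t)=\sup_{\theta\in[s,t]}\operatorname{dist}\big(z(t)-z(s),T_{z(\theta)}\big)$.*

The proof is in Appendix A.

**Proposition 4.2 (Covariance inequality).** *Let $I_0$ be a compact interval. Let $\Gamma\subset I_0\times\mathbb R^n\times\mathbb R^n$ be compact and semialgebraic, with monotone fibres $\Gamma_\theta$. All but finitely many points of $I_0$ lie in the interior of a compact interval $I\subset I_0$ with the following property. There is $C$ such that every Lipschitz semialgebraic curve $(y(\theta),a(\theta))\in\Gamma_\theta$, $\theta\in I$, satisfies*
$$\langle y',a'\rangle\ge-C\big(|y||a'|+|y'||a|+|y||a|\big)\quad\text{almost everywhere},\tag{4.1}$$
$$\iint_{s<t}\big(\operatorname{Cov}_{[s,t]}(y',a')\big)_-\,\frac{ds\,dt}{t-s}\le C\|y\|\,\|a\|.\tag{4.2}$$

*Proof. Step 1: moving the fibres.* Choose a closed ball $\mathbb B$ centred at $0$ such that $\Gamma\subset X=I_0\times\mathbb B\times\mathbb B$. Stratify $X$ compatibly with $\Gamma$, $\{y=0\}$ and $\{a=0\}$. Apart from finitely many exceptions, a point $\theta_0\in I_0$ is interior and is a regular value of the coordinate $\theta$ on every stratum.

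At each point above such a $\theta_0$, some Lipschitz tangent field has a nonzero $\theta$-component. By compactness, finitely many such fields $\xi^l$ satisfy $\sum_l(\xi^l_\theta)^2\ge c$ above a neighbourhood $I$ of $\theta_0$. There,
$$(1,w,\phi):=\frac{\sum_l\xi_\theta^l\,\xi^l}{\sum_l(\xi_\theta^l)^2}$$
is a Lipschitz tangent field. Tangency forces $w=0$ on $\{y=0\}$ and $\phi=0$ on $\{a=0\}$. Hence
$$|w|\le C|y|,\qquad|\phi|\le C|a|.\tag{4.3}$$

Through each $m\in\Gamma$ above $I$ passes a $C^1$ curve in $\Gamma$, parametrized by $\theta$, with velocity $(1,w,\phi)$ at $m$. Take any other curve in $\Gamma$ through $m$, with velocity $(\dot\theta,\dot y,\dot a)$ there. Apply monotonicity to points of the two curves in the same fibre, and pass to the limit at $m$. This gives
$$\langle\dot y-\dot\theta w,\ \dot a-\dot\theta\phi\rangle\ge0.\tag{4.4}$$
Taking $\dot\theta=1$ and using (4.3) proves (4.1).

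*Step 2: stratifying all rescalings at once.* Apply Theorem 2.3 to the compact semialgebraic set
$$\tilde X=\{(\lambda,\mu,\nu,\ \nu\theta,\ \lambda y,\ \mu a):\ \lambda,\mu,\nu\in[0,1],\ (\theta,y,a)\in\Gamma,\ \theta\in I\}.$$
This set does not depend on the curve. We may assume $\|y\|,\|a\|>0$. Choose
$$\nu=\min(1,\|y\|,\|a\|),\qquad\lambda=\nu/\|y\|,\qquad\mu=\nu/\|a\|.$$
The curve $z(\theta)=(\lambda,\mu,\nu,\nu\theta,\lambda y(\theta),\mu a(\theta))$ lies in $\tilde X$, and $\|z'\|_2^2\le C\nu^2$.

Let $\xi=(\xi_\lambda,\xi_\mu,\xi_\nu,\xi_\theta,\xi_y,\xi_a)\in T_{z(\theta)}$. It is the velocity of a $C^1$ curve in $\tilde X$. Since $\lambda,\mu,\nu>0$, undoing the scaling gives a $C^1$ curve in $\Gamma$. Multiplying (4.4) by $\lambda\mu$, we find that the quadratic form
$$q_\theta(\xi)=\Big\langle\xi_y-\xi_\lambda y-\frac{\lambda w}\nu(\xi_\theta-\xi_\nu\theta),\ \ \xi_a-\xi_\mu a-\frac{\mu\phi}\nu(\xi_\theta-\xi_\nu\theta)\Big\rangle$$
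is nonnegative on $T_{z(\theta)}$. By (4.3) and the choice of $\lambda,\mu$, its coefficients are bounded independently of the curve. Comparing an arbitrary vector $\eta$ with its projection onto $T_{z(\theta)}$ gives
$$q_\theta(\eta)\ge-C|\eta|\operatorname{dist}(\eta,T_{z(\theta)}).\tag{4.5}$$

*Step 3: averaging.* For $\theta\in J=[s,t]$, take $\eta=z'(\theta)-(z')_J$. Its first four coordinates vanish, so
$$q_\theta(\eta)=\lambda\mu\langle y'-(y')_J,\ a'-(a')_J\rangle.$$
A semialgebraic curve is piecewise contained in strata, so $z'(\theta)\in T_{z(\theta)}$ almost everywhere. Therefore $\operatorname{dist}(\eta,T_{z(\theta)})\le\Delta(s,t)/(t-s)$. The mean of $|\eta|$ on $J$ is at most $2L(s,t)/(t-s)$. Averaging (4.5) yields
$$\lambda\mu\operatorname{Cov}_J(y',a')\ge-C\,\frac{L(s,t)\Delta(s,t)}{(t-s)^2}.$$
By Lemma 4.1, the left side of (4.2) is at most $C\nu^2/(\lambda\mu)=C\|y\|\|a\|$. ∎

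### 4.2 Fast convergence of iterates implies convergence of derivatives

We first normalize the problem. Put $b^\star(\theta)=\mathcal B_\theta(x^\star(\theta))$, and replace the data by
$$\mathcal A_\theta(\cdot+x^\star(\theta))+b^\star(\theta),\qquad\mathcal B_\theta(\cdot+x^\star(\theta))-b^\star(\theta).$$
The iterates become $x_k-x^\star$. In this *normalized form*, $0\in\mathcal A_\theta(0)$ and $\mathcal B_\theta(0)=0$. Write
$$x_k-x_{k+1}=\gamma_k(a_k+b_k),\qquad y_k=x_k-\beta b_k,\tag{4.6}$$
where $a_k\in\mathcal A_\theta(x_{k+1})$ and $b_k=\mathcal B_\theta(x_k)$. Expanding $|x_k-\gamma_kb_k|^2=|x_{k+1}+\gamma_ka_k|^2$ gives
$$|x_k|^2-|x_{k+1}|^2=2\gamma_k\langle x_{k+1},a_k\rangle+2\gamma_k\langle y_k,b_k\rangle+\gamma_k^2|a_k|^2+\gamma_k(2\beta-\gamma_k)|b_k|^2.\tag{4.7}$$
This identity uses only the linear relations (4.6). It therefore also holds for the derivatives, and for the derivatives minus their means on an interval.

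**Theorem 4.3 (Convergence of derivatives).** *Let Assumption 2.2 hold. Suppose that $|x_k-x^\star|=O(\delta_k)$ uniformly on compact subsets of $\Theta$, where $\delta_k\in(0,1)$ is nonincreasing and*
$$\sum_k\delta_k<\infty,\qquad\sum_{k\ge1}\Big(\frac{\log\delta_k}k\Big)^2=\infty.\tag{4.8}$$
*Then $\operatorname{Jac}x_k(\theta)\to\operatorname{Jac}x^\star(\theta)$ for almost every $\theta\in\Theta$.*

*Proof.* The maps $x_k$ and $x^\star$ are semialgebraic, hence all differentiable outside a common null set. By Fubini's theorem, it suffices to work on coordinate lines, so let $p=1$. Outside a finite set, $x^\star$ and $b^\star$ are $C^2$. Fix a compact interval $I_0\subset\Theta$ avoiding this set, and pass to the normalized form. The initial point $x_0$ is now a $C^2$ function of $\theta$, and
$$|x_k|+|y_k|+|b_k|+\gamma_k|a_k|\le C\delta_k.\tag{4.9}$$

The $a_k$ are uniformly bounded. Indeed, monotonicity of $\mathcal A_\theta$ gives $\langle a_{k+1}-a_k,a_{k+1}+b_{k+1}\rangle\le0$, and $\mathrm{Id}-\gamma_k\mathcal B_\theta$ is nonexpansive. These two facts yield, in turn,
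$$|a_{k+1}+b_{k+1}|\le|a_k+b_{k+1}|\le|a_k+b_k|.$$
Thus the curves $(x_{k+1},a_k)$ and $(y_k,b_k)$ lie in two fixed compact semialgebraic sets with monotone fibres. It suffices to prove that $x_k'\to0$ almost everywhere on an interval $I$ where Proposition 4.2 applies to both. After an affine change of parameter, $I=[0,1]$.

*Step 1: the total dissipation is finite.* Set $\ell_k=\gamma_k^2|a_k'|^2+\gamma_k|b_k'|^2$. By (4.6), $|x_{k+1}'|\le|x_k'|+C\sqrt{\ell_k}$. Apply (4.7) to the derivatives, and use (4.1) and (4.9). Almost everywhere,
$$|x_{k+1}'|^2+c\,\ell_k\le|x_k'|^2+C\delta_k\big(1+|x_k'|+\sqrt{\ell_k}\big).$$
By Young's inequality,
$$|x_{k+1}'|^2+\tfrac c2\ell_k\le|x_k'|^2+C\delta_k(1+|x_k'|^2).$$
Since $\sum\delta_k<\infty$, we obtain, almost everywhere,
$$\sup_k|x_k'|\le C,\qquad\sum_k\ell_k\le C,\qquad|x_k'|\to E\tag{4.10}$$
for some bounded function $E$. As $\mathcal B$ is jointly Lipschitz on compact sets, the $y_k'$ are also uniformly bounded.

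*Step 2: oscillations are created slowly.* Apply (4.7) to the centred derivatives on $J$, and average. Dropping the squares gives
$$\operatorname{Cov}_J(x_{k+1}',x_{k+1}')\le\operatorname{Cov}_J(x_k',x_k')+2\gamma_k\big(\operatorname{Cov}_J(x_{k+1}',a_k')\big)_-+2\gamma_k\big(\operatorname{Cov}_J(y_k',b_k')\big)_-.$$
Integrating and using (4.2) and (4.9), we get
$$\mathcal N(x_{k+1}')\le\mathcal N(x_k')+Cs_k,\qquad s_k=\gamma_k\|a_k'\|_2+\gamma_k\|b_k'\|_2+\delta_k.$$
Here $\sum s_k^2<\infty$ by (4.10), and $\mathcal N(x_0')<\infty$ because $x_0$ is $C^2$.

*Step 3: a long curve in a small ball must oscillate.* On an interval of length $h$, the mean of $x_k'$ has norm at most $C\delta_k/h$. Since $x_k'$ is bounded,
$$\int_0^{1-h}\operatorname{Cov}_{[s,s+h]}(x_k',x_k')\,ds\ge\|x_k'\|_2^2-Ch-C\delta_k^2/h^2.$$
Integrate against $dh/h$ over $[\delta_k,1]$. Together with Step 2, this gives
$$\|x_k'\|_2^2\,\log\frac1{\delta_k}\le C\Big(1+\sum_{j<k}s_j\Big).\tag{4.11}$$
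By Hardy's inequality, the Cesàro means of a square summable sequence are square summable. Hence
$$\sum_{k\ge1}\|x_k'\|_2^4\Big(\frac{\log\delta_k}k\Big)^2<\infty.$$
By (4.10), $\|x_k'\|_2\to\|E\|_2$. Condition (4.8) forces $E=0$ almost everywhere. ∎

## 5 Applications to step sizes, rates and saddle point problems

### 5.1 The step size threshold

**Corollary 5.1.** *Let $\gamma_k\in(0,1]$ be nonincreasing, with $k\gamma_k\to\infty$. The following are equivalent.*

1. *$\sum\gamma_k^2=\infty$.*
2. *For every problem satisfying Assumption 2.2 and (QG), and every $x_0$, we have $\operatorname{Jac}x_k\to\operatorname{Jac}x^\star$ almost everywhere.*
3. *In the example of Theorem 3.1, $x_k'(\theta)$ converges for at least one $\theta$.*

*Proof.* Clearly 2 implies 3. Since $\sum\gamma_k=\infty$, Theorem 3.1 shows that 3 implies 1.

Assume 1, and use the normalized form. All four terms on the right of (4.7) are nonnegative. Thus $D_k=|x_k|^2-|x_{k+1}|^2$ satisfies
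$$D_k\ge c\gamma_k\big(\langle x_{k+1},a_k\rangle+\langle x_k,b_k\rangle\big),\qquad D_k\ge c|x_k-x_{k+1}|^2.$$
By (QG) and the $\beta^{-1}$-Lipschitz continuity of $\mathcal B_\theta$,
$$\alpha|x_{k+1}|^2\le\langle x_{k+1},a_k+b_{k+1}\rangle\le CD_k/\gamma_k+C|x_k|\sqrt{D_k}.$$
Adding $\alpha D_k$ and using Young's inequality gives $D_k\ge c\gamma_k|x_k|^2$, with $c$ independent of $\theta$.

In the original variables, the case $k=0$ gives $|x_0-x^\star|\le C|x_0-x_1|$, so $x^\star$ is locally bounded. The error is therefore locally uniformly $O(\delta_k)$, with $\delta_k=\frac12\exp(-c\sum_{j<k}\gamma_j)$. This sequence is summable because $k\gamma_k\to\infty$. Also $|\log\delta_k|/k\ge c\gamma_k$, because the steps are nonincreasing. Theorem 4.3 gives 2. ∎

**Remark 5.2 (The obstruction comes from the backward step).** If $\mathcal A=0$, then $a_k=0$. By (4.10) and the Cauchy–Schwarz inequality, $\sum_{j<k}s_j\le C+C(\sum_{j<k}\gamma_j)^{1/2}$. Under (QG) and $k\gamma_k\to\infty$, inequality (4.11) then gives $E=0$, even for square summable steps.

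### 5.2 The rate threshold

**Corollary 5.3.** *Let $\delta_k\in(0,1)$ be nonincreasing and summable. A locally uniform error bound $O(\delta_k)$ implies almost everywhere convergence of the Jacobians, for all problems and steps satisfying Assumption 2.2, if and only if $\sum_{k\ge1}(k^{-1}\log\delta_k)^2=\infty$.*

*Proof.* Sufficiency is Theorem 4.3. Suppose that the series converges, and let $c$ be the constant in (3.1). Set $\gamma_0=1$ and
$$\gamma_j=\min\Big(1,\frac{3|\log\delta_{2j}|}{cj}\Big)\qquad(j\ge1).$$
These steps are square summable. For large $k$, we have $c\sum_{k/2\le j<k}\gamma_j\ge|\log\delta_k|$, so they are not summable. In Theorem 3.1, the error is then $O(\delta_k)$ and the derivatives converge nowhere. ∎

### 5.3 Min-max problems

**Corollary 5.4.** *The conclusions of Theorem 3.1 also hold in $\mathbb R^{12}$, with $\mathcal A$ the saddle operator of a semialgebraic convex–concave function on $\mathbb R^6\times Y$, where $Y\subset\mathbb R^6$ is compact and convex.*

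*Proof.* We use the representation of monotone operators due to Krauss [16] and Fitzpatrick [12]. Let $Z$ be the closure of the graph of the map $F_0$ from Lemma 3.2. It is compact and monotone, and it contains $(0,0)$. Define
$$\varphi(x,a)=\max_{(\xi,b)\in Z}\big(\langle x,b\rangle+\langle\xi,a\rangle-\langle\xi,b\rangle\big),\qquad K(x,\tilde x)=\inf_a\big(\varphi(x,a)-\langle\tilde x,a\rangle\big).$$
The function $K$ is semialgebraic, and it is finite exactly when $\tilde x\in Y=\operatorname{conv}\overline D$. It is convex in $x$, and concave and upper semicontinuous in $\tilde x$. Its saddle operator $(\partial_xK,\partial_{\tilde x}(-K))$ is therefore maximal monotone [25].

For $(\xi,b)\in Z$, monotonicity gives $\varphi(\xi,b)=\langle\xi,b\rangle$. From this and the definition of $\varphi$,
$$K(x,\xi)\ge\langle x-\xi,b\rangle,\qquad-K(\xi,\tilde x)\ge\langle\tilde x-\xi,b\rangle.$$
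So $K(\xi,\xi)=0$, and the saddle operator of $K$ at $(\xi,\xi)$ contains $(b,b)$.

Put $\Phi(x,\tilde x)=K(x,\tilde x)+\frac\sigma2(G(x)-G(\tilde x))$. As in Lemma 3.2, its saddle operator has a zero at the origin and has quadratic growth. For $\xi\in D$, its value at $(\xi,\xi)$ contains $(F(\xi),F(\xi))$. The proximal point algorithm started on the diagonal thus runs two copies of the trajectory of Section 3.3. Rescaling as before completes the proof. ∎

## 6 Conclusion

For semialgebraic inclusions, quadratic growth can replace strong monotonicity in the justification of unrolling, provided that the steps decrease slowly enough. Among nonincreasing steps with $k\gamma_k\to\infty$, the exact requirement is the Brézis–Lions condition. Three questions are not settled here.

**Irregular steps.** Theorem 3.1 covers all steps in $(0,1]$. The positive half of Corollary 5.1 uses monotonicity and $k\gamma_k\to\infty$ to verify (4.8). We do not know whether these conditions can be removed.

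**Subdifferentials.** The clock in our example is a rotation, which is compatible with a saddle structure. We do not know whether the lower bound can be realized by the subdifferential of a convex function.

**Quantitative bounds.** When $\sum\gamma_k^2=\infty$, the upper bound (4.11) does not match the lower bound (3.1). The exact worst-case rate in that regime remains open.

## A Appendix

*Proof of Lemma 4.1.* Put $\Psi(r,L)=\min(r,L^2/r)$ and $\Psi(0,L)=0$. We construct finitely many semialgebraic functions $r_l\colon X\to[0,\infty)$ such that
$$\operatorname{dist}(\tilde x-x,T_z)\le C\sum_l\big(\Psi(r_l(x),L)+\Psi(r_l(\tilde x),L)\big)\tag{A.1}$$
whenever $x,\tilde x,z\in X$, $L>0$, $|\tilde x-x|\le L$ and $|z-x|\le L$.

*The exceptional scales.* Include the functions $d_{-1},\dots,d_d$ in the list. For each nonempty $X^i$, choose a semialgebraic nearest point map $\pi_i\colon X\to X^i$. When $m=\pi_i(x)\notin X^{i-1}$, also include the distances from $m$ to the isolated points of $X^i\cap(m+T_m^\perp)$. These sets form a semialgebraic family, so the number of such points is uniformly bounded. Sorting the distances and padding with zeros gives finitely many semialgebraic functions of $x$.

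*Proof of (A.1).* If $L\ge1$, it suffices to note that $\Psi(d_{-1},L)=1$ and that $X$ is bounded. Let $L<1$. Take the least $i$ with $d_i(x)\le L$, and put $R=d_{i-1}(x)>L$. Fix a small $\epsilon>0$ depending only on the stratification. If $L\ge\epsilon R$, then $|\tilde x-x|\le\Psi(R,L)/\epsilon$, and we are done.

Assume $L<\epsilon R$, and put $m=\pi_i(x)$ and $\tilde m=\pi_i(\tilde x)$. Then
$$|x-m|=d_i(x)\le L,\qquad|\tilde x-\tilde m|=d_i(\tilde x)\le2L,\qquad|m-\tilde m|\le4L.$$
On the closed ball $\mathbb B$ of centre $m$ and radius $12L$, we have $d_{i-1}\ge R/2$. Hence $X^i\cap\mathbb B$ is a compact subset of the manifold $X^i\setminus X^{i-1}$. For $q$ in this set, (2.1) and equality of dimensions show that $T_q$ is the graph of a linear map $\Lambda_q\colon T_m\to T_m^\perp$ of norm at most $CL/R\le1$.

Let $P$ be the orthogonal projection onto $T_m$, and let $v=P(m-\tilde m)$. On the manifold, solve
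$$\dot q=v+\Lambda_qv,\qquad q(0)=\tilde m.$$
The speed is less than $6L$, so the solution exists on $[0,1]$ and stays in the interior of $\mathbb B$. Its endpoint satisfies
$$P(q(1)-m)=0,\qquad|(\mathrm{Id}-P)(q(1)-\tilde m)|\le CL^2/R.$$
Since $P$ is injective on $T_{q(1)}$, the point $q(1)$ is isolated in $X^i\cap(m+T_m^\perp)$. Thus $\varrho=|q(1)-m|\le12L$ is one of the numbers $r_l(x)$.

Now decompose
$$\tilde x-x=-v+(\mathrm{Id}-P)(\tilde m-m)+(\tilde x-\tilde m)+(m-x).$$
By (2.1), $\operatorname{dist}(v,T_z)\le CL^2/R$. Therefore
$$\operatorname{dist}(\tilde x-x,T_z)\le CL^2/R+\varrho+d_i(\tilde x)+d_i(x).$$
We have $L^2/R=\Psi(R,L)$, and $r\le144\,\Psi(r,L)$ whenever $r\le12L$. This proves (A.1).

*Integration.* Let $\mathsf M$ be the uncentred maximal function of $|z'|$, extended by zero outside $I$. Then $L(s,t)\le(t-s)\min(\mathsf M(s),\mathsf M(t))$. The function $L\mapsto L\Psi(r,L)$ is nondecreasing, and for all $r,\mu\ge0$,
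$$\int_0^\infty\frac{h\mu\,\Psi(r,h\mu)}{h^3}\,dh\le2\mu^2.$$
Apply (A.1) with $x=z(s)$, $\tilde x=z(t)$ and $L=L(s,t)$. Integrate the terms involving $r_l(z(s))$ first in $t$, and those involving $r_l(z(t))$ first in $s$. The integral in the lemma is at most $C\int_I\mathsf M^2$. By the Hardy–Littlewood maximal inequality, this is at most $C\|z'\|_2^2$. ∎
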